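# Learning from Contagion at the Optimal Rate (Without Timestamps or Seeds)

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the sample complexity of exactly learning a tree from passively observed contagions without timestamps. Amin, Heidari and Kearns (2014) showed that $O(\Delta^{-4}L_{\min}^{-2}\log(n/\delta))$ pairs of seed sets and final infected sets suffice. Here $L_{\min}$ is the minimum lift of an edge, and $\Delta$ bounds all probabilities away from $0$ and $1$. We reduce this to $O(\Delta^{-2}L_{\min}^{-1}\log(n/\delta))$, with an efficient algorithm that never sees the seeds. We prove a lower bound that matches in all four parameters, even for learners that do see them. The same rate is achieved on every network whose girth exceeds a threshold depending only on $\Delta$ and $L_{\min}$.

## 1. Introduction

We study how many outbreaks must be observed in order to recover the network on which they spread, when the order of infections goes unrecorded. Each outbreak starts from a random set of "seed" vertices, and the learner sees the population only after the spread has stopped.

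For instance, an antibody survey at the end of a flu season shows who was infected. It does not show when, nor who brought the infection in from outside. Such surveys are expensive, so we would like to need few of them.

Amin et al. (2014) proved that an $n$-vertex tree can be recovered with probability $1-\delta$ from
$$O\left(\frac{\log(n/\delta)}{\Delta^4L_{\min}^2}\right)$$
outbreaks, provided that the seeds are observed (their Theorem 3). They also proved a lower bound of $\Omega(1/(\Delta L_{\min}))$ (their Theorem 4). The minimum lift $L_{\min}$ can be exponentially small in the maximum degree, so the gap can be very large. We show that the correct rate is
$$\Theta\left(\frac{\log(n/\delta)}{\Delta^2L_{\min}}\right).$$
The upper bound (Theorem 1) uses only the final infected sets and needs no knowledge of any parameter. The lower bound (Theorem 2) holds even when seeds are observed, provided $L_{\min}$ is below an absolute constant and $n$ is at least polylogarithmic in $1/(\Delta L_{\min})$. Thus, in the worst case, seeing the seeds saves only a constant factor.

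We then extend the upper bound to all networks of girth at least $C\Delta^{-1}\log(1/(\Delta L_{\min}))$ (Theorem 3). This condition is needed up to its logarithmic factor (Theorem 4).

The square in the earlier bound comes from estimating every lift to within $\Delta L_{\min}/2$. We instead compare empirical mutual informations directly, without estimating any of them accurately. The obstacle is that infection statuses are not Markov on the tree, so the data processing inequality does not apply as it stands. We show that the Markov property fails only in a favorable direction, and prove a finite-sample data processing inequality under that weaker condition.

### 1.1. Related Work

Network inference from timed cascades is well studied (Netrapalli & Sanghavi, 2012; Abrahao et al., 2013). Our model and the notion of lift are due to Amin et al. (2014), whose bounds are the best previous ones we know for this problem. Supeesun & Fakcharoenphol (2017) extend their *active* algorithm, in which the learner chooses the seeds. They cover networks of bounded degree, and networks with both large girth and low path growth rate.

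Hoffmann & Caramanis (2019) learn trees and bounded-degree graphs from final statuses alone. Their outbreaks have a single uniformly random source, and their argument for trees relies on this. Other methods based on final statuses have been evaluated experimentally, and mutual information has been used in this context (Braunstein et al., 2019; Huang et al., 2019; Han et al., 2020).

The procedures we analyze are classical, and our contribution is the guarantees. For trees we use the algorithm of Chow & Liu (1968). Its sample complexity has been studied for Markov trees (Bresler & Karzand, 2020; Bhattacharyya et al., 2021; Daskalakis & Pan, 2021) and for noisy observations of them (Nikolakakis et al., 2019). We follow Bhattacharyya et al. in applying the chain rule for mutual information to the empirical distribution, and Daskalakis & Pan in using Hellinger distance on small sets of vertices. For networks with cycles we use a variant of the triangle-pruning rule of Margolin et al. (2006).

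## 2. Models

Let $G=(V,E)$ be an unknown undirected network with $n\ge3$ vertices. We use the independent cascade model (Kempe et al., 2003) with passive product seeds. Each vertex $u$ joins the seed set $S$ with probability $q_u$, and each edge $e$ is *active* with probability $p_e$. All of these coins are independent. The infected set $A=A(S)$ consists of the vertices joined to $S$ by an active path, possibly of length zero.

Throughout, all $p_e$ and $q_u$ lie in $[\Delta,1-\Delta]$, where $0<\Delta\le1/2$. The *lift* of $u$ on $v$ is
$$L(v\mid u)=\Pr(v\in A\mid u\in S)-\Pr(v\in A),$$
and $L_{\min}$ is its minimum over adjacent $u,v$. With *observed seeds*, the learner receives $M$ independent pairs $(S_i,A_i)$. With *hidden seeds*, it receives only the $A_i$. The goal is to output $E$.

Let $X_v=\mathbf 1(v\in A)$, and let $\rho_{uv}$ be the correlation coefficient of $X_u$ and $X_v$. We write $I_R(u;v)$ for the mutual information of $X_u$ and $X_v$ under a law $R$, and similarly for conditional mutual information. Logarithms are natural.

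We use Harris's inequality (Harris, 1960): two increasing functions of independent coins have nonnegative covariance, as do two decreasing functions.

We also use standard properties of the Hellinger distance $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$ (see Tsybakov, 2009, Chapter 2). Its square is jointly convex. It satisfies $h^2\le \mathrm{KL}(P\|Q)$ and $h^2\le2\,\mathrm{TV}(P,Q)$, and also $h^2\le\sum(P-Q)^2/Q$ when $P$ is supported within the support of $Q$. Under a uniform prior, any test between $P$ and $Q$ from $M$ samples errs with probability at least $\frac14(1-h^2/2)^{2M}$.

## 3. Exactly Learning Trees with Hidden Seeds

Without the seeds we cannot estimate lifts from their definition. We therefore begin by relating them to the joint law of the statuses.

### 3.1. Characterizing Correlations

In this subsection $G$ is any forest. For distinct vertices $a,b,c$, we say that $b$ *separates* $a$ from $c$ if $a$ and $c$ lie in different components of $G-b$.

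**Lemma 1.** *If $b$ separates $a$ from $c$, then*
$$\mathrm{Cov}(X_a,X_c)\ge0\qquad\text{and}\qquad \mathrm{Cov}(X_a,X_c\mid X_b=j)\le0\quad(j=0,1).\tag{1}$$
*Moreover, $0\le\rho_{ac}\le\rho_{ab}\rho_{bc}$.*

*Proof.* The first inequality follows from Harris's inequality.

Call a component of $G-b$, together with its edge to $b$ if there is one, a *branch*. The event $X_b=0$ says that $b$ is not a seed and that no branch contains an active path from a seed to $b$. Given this event the branches remain independent, and each of $X_a,X_c$ is determined by its own branch. So the conditional covariance for $j=0$ is zero.

Since $X_b$ is binary, the law of total covariance reads
$$\mathrm{Cov}(Y,Y')=\mathbb E\,\mathrm{Cov}(Y,Y'\mid X_b)+\frac{\mathrm{Cov}(Y,X_b)\,\mathrm{Cov}(Y',X_b)}{\mathrm{Var}(X_b)}.\tag{2}$$
Let $Y$ and $Y'$ indicate that $a$ and $c$, respectively, belong to $A(S\cup\{b\})$. They depend on different branches, so they are independent, both unconditionally and given $X_b=0$. The last term of (2) is nonnegative by Harris's inequality. Hence $\mathrm{Cov}(Y,Y'\mid X_b=1)\le0$. When $X_b=1$ we have $(Y,Y')=(X_a,X_c)$, which proves (1).

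The final claim follows from (1) by applying (2) to $X_a$ and $X_c$. □

Next we examine a single edge. For vertices $u,v$, put $P_{ij}=\Pr(X_u=i,X_v=j)$ and
$$D_{uv}=\sqrt{P_{00}P_{11}}-\sqrt{P_{01}P_{10}}.$$
Part (i) below is the single-edge case of Lemma 3 of Amin et al. (2014).

**Lemma 2.** *Let $(u,v)$ be an edge with probability $p$. Then:*

*(i) $L(v\mid u)=L(u\mid v)=pP_{00}$;*

*(ii) $D_{uv}^2\ge\Delta L(v\mid u)/8$;*

*(iii) $1-\rho_{uv}^2\ge\Delta/3$.*

*Proof.* Let $x$ and $y$ be the probabilities that $u$ and $v$ are infected when the edge is deleted. These two events are independent, and $x,y\ge\Delta$. Therefore
$$P_{00}=(1-x)(1-y),\qquad P_{11}=xy+p(x+y-2xy),$$
$$P_{10}=x(1-y)(1-p),\qquad P_{01}=(1-x)y(1-p).$$

For (i), $L(v\mid u)=(1-y)(1-px)-(1-y)(1-p)=pP_{00}$, which is symmetric in $u$ and $v$.

For (ii), let $s=x+y-pxy$, so that $s\ge\max(x,y)\ge\Delta$. Direct calculation gives $P_{00}P_{11}-P_{01}P_{10}=psP_{00}$ and $P_{11}\le s^2+ps$. Thus
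$$D_{uv}^2\ge\frac{(psP_{00})^2}{4P_{00}P_{11}}\ge pP_{00}\cdot\frac{ps}{4(p+s)}\ge\frac{\Delta L(v\mid u)}8.$$

For (iii), assume by symmetry that $x\ge y$. The number $\rho_{uv}^2$ is the product of the two regression coefficients
$$\kappa=\Pr(X_v=1\mid X_u=1)-\Pr(X_v=1\mid X_u=0),$$
$$\kappa'=\Pr(X_u=0\mid X_v=0)-\Pr(X_u=0\mid X_v=1),$$
both of which lie in $[0,1]$. Since $\Pr(X_u=1)\le2x$ and $\Pr(X_v=0)\le1-y$,
$$1-\kappa\ge\frac{P_{10}}{2x}=\frac{(1-p)(1-y)}2,\qquad 1-\kappa'\ge\frac{P_{10}}{1-y}\ge(1-p)y.$$
At least one of these bounds is $(1-p)/3$ or more, and $1-p\ge\Delta$. □

Define the *margin* of an ordered triple by $\Gamma(a,b,c)=(1-\rho_{ab}^2)D_{bc}^2$. It is nonnegative, and it is large when $c$ depends on $b$ while $a$ is not a close copy of $b$.

**Lemma 3.** *If $(b,c)$ is an edge and $b$ separates $a$ from $c$, then $\Gamma(a,b,c)\ge\Delta^2L(c\mid b)/24$.*

*Proof.* If no path joins $a$ to $b$, then $\rho_{ab}=0$. Otherwise let $a'$ be the neighbor of $b$ on that path. Either $a'=a$, or Lemma 1 gives $0\le\rho_{ab}\le\rho_{a'b}$. In all cases $1-\rho_{ab}^2\ge\Delta/3$ by Lemma 2(iii). Now apply Lemma 2(ii). □

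### 3.2. Algorithm

Lemma 1 says that correlation decays along a path at least as fast as it would in a Markov chain. This suggests treating the statuses as though they were Markov on the tree. Let $\hat I(u;v)$ be the mutual information of $X_u$ and $X_v$ under the empirical distribution of the sample.

**Algorithm 1.** Chow–Liu on final infected sets.

1. Input: $A_1,\dots,A_M$ and the vertex set $V$.
2. Compute $\hat I(u;v)$ for every pair $u,v$.
3. Return a maximum-weight spanning tree for the weights $\hat I$.

Step 2 takes $O(Mn^2)$ time, the same as estimating all lifts. Step 3 takes $O(n^2)$ time.

### 3.3. Analysis

The next lemma is the core of the argument. Its loss is of order $\epsilon$, although the individual mutual informations under $R$ and $P$ may differ by order $\sqrt\epsilon$.

**Lemma 4.** *Let $P$ be a law of three bits $(X_a,X_b,X_c)$ that has full support and satisfies (1), and let $\Gamma=\Gamma(a,b,c)$ be its margin. If $\mathrm{KL}(R\|P)\le\epsilon$, then*
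$$I_R(b;c)-I_R(a;c)\ge\Gamma/2-8\epsilon.$$

*Proof.* We first record a fact about laws $\mu,\nu$ of two bits:
$$\text{if }\ \mathrm{Cov}_\mu\cdot\mathrm{Cov}_\nu\le0,\ \text{ then }\ I_\mu\le\mathrm{KL}(\mu\|\nu).\tag{3}$$
Indeed, some law $\nu'$ on the segment from $\mu$ to $\nu$ has covariance zero, and so is a product law. Mutual information is the least divergence to a product law. Hence $I_\mu\le\mathrm{KL}(\mu\|\nu')\le\mathrm{KL}(\mu\|\nu)$, the last step by convexity.

*Removing negative dependence.* For a law $Q$ of the three bits, let $Q^\circ$ be the law with the same $(a,b)$ and $(b,c)$ marginals under which $X_a$ and $X_c$ are independent given $X_b$. Define $\tilde R$ separately on each slice $\{X_b=j\}$ of positive $R$-probability. It equals $R$ there if $\mathrm{Cov}_R(X_a,X_c\mid X_b=j)>0$, and equals $R^\circ$ otherwise.

Then $\tilde R$ has the same $(a,b)$ and $(b,c)$ marginals as $R$. By (1), we may apply (3) to the conditional laws on the slices of the first kind. Together with the chain rule for divergence, this gives
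$$\mathrm{KL}(\tilde R\|R^\circ)=I_{\tilde R}(a;c\mid b)\le\sum_jR(X_b=j)\,\mathrm{KL}\big(R_{ac\mid j}\,\|\,P_{ac\mid j}\big)\le\epsilon.\tag{4}$$

We claim that
$$I_R(a;c)\le I_{\tilde R}(a;c)+\epsilon.\tag{5}$$
If $\mathrm{Cov}_R(X_a,X_c)\le0$, then (1) and (3) give $I_R(a;c)\le\epsilon$. Otherwise, by (2),
$$0<\mathrm{Cov}_R(X_a,X_c)\le\mathrm{Cov}_{\tilde R}(X_a,X_c).$$
A law of two bits with fixed marginals is an affine function of its covariance. So $R_{ac}$ is a mixture of $\tilde R_{ac}$ and the product of their common marginals. Convexity then gives $I_R(a;c)\le I_{\tilde R}(a;c)$, proving (5).

Every law satisfies $I(b;c)-I(a;c)=I(b;c\mid a)-I(a;c\mid b)$. Applying this to $\tilde R$ and using (4) and (5), we obtain
$$I_R(b;c)-I_R(a;c)\ge I_{\tilde R}(b;c\mid a)-2\epsilon.\tag{6}$$

*Bounding the remaining term.* We have $I_{\tilde R}(b;c\mid a)=\mathrm{KL}(\tilde R\|N)$ for a law $N$ under which $X_b$ and $X_c$ are independent given $X_a$. For $i\in\{0,1\}$, let $B_i$ be the $2\times2$ matrix with entries
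$$B_i(j,k)=\sqrt{P^\circ(i,j,k)}=\sqrt{P(X_a=i\mid X_b=j)}\,\sqrt{P(X_b=j,X_c=k)}.$$
The corresponding matrix for $N$ has rank at most one. Its squared Frobenius distance from $B_i$ is therefore at least the square of the smaller singular value of $B_i$. That square is at least
$$\frac{(\det B_i)^2}{\|B_i\|_F^2}=\frac{P(X_a=i,X_b=0)\,P(X_a=i,X_b=1)}{P(X_a=i)\,\mathrm{Var}_P(X_b)}\;D_{bc}^2.$$
Summing over $i$,
$$h^2(P^\circ,N)\ge\frac{\mathbb E_P\,\mathrm{Var}_P(X_b\mid X_a)}{\mathrm{Var}_P(X_b)}\,D_{bc}^2=(1-\rho_{ab}^2)D_{bc}^2=\Gamma.$$

The chain rule also gives
$$\mathrm{KL}(R^\circ\|P^\circ)\le\mathrm{KL}(R_{ab}\|P_{ab})+\mathrm{KL}(R_{bc}\|P_{bc})\le2\epsilon.$$
With (4) and the triangle inequality, this yields $h^2(P^\circ,\tilde R)\le(1+\sqrt2)^2\epsilon\le6\epsilon$. Hence
$$\Gamma\le2h^2(P^\circ,\tilde R)+2h^2(\tilde R,N)\le12\epsilon+2I_{\tilde R}(b;c\mid a).$$
Substituting in (6) finishes the proof. □

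Empirical laws approach the truth in divergence at rate $1/M$. For $U\subseteq V$, let $P_U$ and $\hat P_U$ be the true and empirical laws of $(X_v)_{v\in U}$.

**Lemma 5.** *In any network, with probability at least $1-\delta$, all $U$ with $|U|\le3$ satisfy*
$$\mathrm{KL}(\hat P_U\|P_U)\le\epsilon_M:=\frac8M\log\frac{3n^3}\delta.$$

*Proof.* Marginalization does not increase divergence, so it suffices to treat $|U|=3$. The divergence is the sum over the eight outcomes $\xi$ of $\phi(\hat P_U(\xi),P_U(\xi))$, where $\phi(x,y)=x\log(x/y)-x+y$. By the multiplicative Chernoff bounds for the two tails, each summand exceeds $t/M$ with probability at most $2e^{-t}$. Set $t=\log(3n^3/\delta)$ and take a union bound over the $8\binom n3$ summands. □

**Theorem 1.** *Let $G$ be a tree. With probability at least $1-\delta$, the output of Algorithm 1 contains every edge $(u,v)$ with*
$$L(v\mid u)>\frac{6144\log(3n^3/\delta)}{\Delta^2M}.$$
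*In particular, $M=O\big(\log(n/\delta)/(\Delta^2L_{\min})\big)$ samples with hidden seeds suffice to recover $G$ exactly.*

*Proof.* Assume the event of Lemma 5, and let $(u,v)$ be such an edge. Deleting it splits the tree into two sides. Let $(w,w')\ne(u,v)$ be a pair with $w$ on the side of $u$ and $w'$ on the side of $v$. By symmetry we may assume $w\ne u$.

Since $u$ separates $w$ from $v$, Lemmas 1, 3 and 4 give
$$\hat I(u;v)-\hat I(w;v)\ge\Delta^2L(v\mid u)/48-8\epsilon_M.$$
If $w'\ne v$, then $v$ separates $w'$ from $w$, and Lemmas 1 and 4 give $\hat I(v;w)-\hat I(w';w)\ge-8\epsilon_M$. This holds trivially if $w'=v$. Adding,
$$\hat I(u;v)-\hat I(w;w')\ge\Delta^2L(v\mid u)/48-16\epsilon_M>0.$$
So $(u,v)$ is the unique heaviest pair across a cut, and it belongs to every maximum-weight spanning tree. □

### 3.4. Necessary Dependence on All Parameters

We now show that the rate of Theorem 1 cannot be improved, even with observed seeds. Our trees contain many small pieces, each of which hides one bit.

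A *gadget* is a tree with seed and edge probabilities and a distinguished *port* vertex $z$. Its *record* is the triple $(S,A(S),A(S\cup\{z\}))$, computed within the gadget from one flip of its coins.

Let $H_0,H_1$ be gadgets with the same vertices and port but different edges. For $\sigma\in\{0,1\}^m$, form a tree $T_\sigma$ from disjoint copies of $H_{\sigma_1},\dots,H_{\sigma_m}$ by joining their ports in a path, the *spine*. The spine may be extended by padding vertices. Its parameters do not depend on $\sigma$.

**Lemma 6.** *Suppose that the laws of the two records satisfy $h^2\le\eta\le1$, and let $\delta\le1/2$. A learner with observed seeds that recovers every $T_\sigma$ with probability at least $1-\delta$ needs $M\ge\frac1{2\eta}\log\frac m{8\delta}$ samples.*

*Proof.* The records and the spine coins determine which spine vertices are infected. The infected part of a gadget is then $A(S\cup\{z\})$ if its port is infected, and $A(S)$ otherwise. This rule does not depend on $\sigma$, so we may give the learner all records and spine coins.

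For uniform $\sigma$, the learner now faces $m$ independent testing problems. Each has optimal error $\beta\ge\frac14(1-\eta/2)^{2M}\ge\frac14e^{-2\eta M}$, and the optimal probability of solving all of them is $(1-\beta)^m$. Hence $m\beta\le-\log(1-\delta)\le2\delta$, which rearranges to the claim. □

**Theorem 2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $0<\Delta,\delta\le1/2$, $0<\lambda\le2^{-24}$ and $n\ge C_0\log^2(1/(\Delta\lambda))$. Suppose a learner with observed seeds recovers, with probability at least $1-\delta$, every $n$-vertex tree with probabilities in $[\Delta,1-\Delta]$ and $L_{\min}\ge\lambda$. Then*
$$M\ge c_0\,\frac{\log(n/\delta)}{\Delta^2\lambda}.$$

*Proof.* We construct gadgets of size $O(\log(1/(\Delta\lambda)))$ whose records satisfy $h^2\le2^{24}\Delta^2\lambda$, and for which every $T_\sigma$ has $L_{\min}\ge\lambda$. For large $C_0$ there is room for $m\ge8\sqrt n$ gadgets, and Lemma 6 then gives the theorem. Any edge probability not specified below, including those on the spine, is $1/2$.

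**Case 1: $\lambda>2^{-12}\Delta$.** Put $p=2^{12}\lambda$, so that $\Delta<p\le2^{-12}$. All seed probabilities are $\Delta$. Both gadgets contain an edge $(a,b)$ of probability $1-\Delta$, and a path of $k=\lceil\log_2(1/\Delta)\rceil$ edges from a vertex $c$ to the port $z$. An edge of probability $p$ joins $c$ to $a$ in $H_0$, and to $b$ in $H_1$.

*Lifts.* In expectation, the active component of a vertex of $T_\sigma$ contains at most $5$ vertices of its own gadget. It reaches at most $2$ other spine vertices in expectation, and each of these contributes at most $4$ vertices in expectation. So every vertex is infected with probability at most $13\Delta$. By Lemma 2(i), $L_{\min}\ge p(1-26\Delta)\ge\lambda$.

*Records.* Use the same coins in both gadgets. The active components agree unless $(a,b)$ is inactive and the edge of probability $p$ is active, which has probability $\Delta p$. Even then, the records agree unless $a$ or $b$ is a seed, or the active part of the path starting at $c$ contains a seed or $z$. This independent event has probability at most $2\Delta+2\Delta+2^{-k}\le5\Delta$. Thus $h^2\le10\Delta^2p\le2^{24}\Delta^2\lambda$.

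**Case 2: $\lambda\le2^{-12}\Delta$.** As in the lower bound of Amin et al. (2014), we exchange two hubs that are usually infected. Choose an integer $k\ge0$ such that
$$\theta:=\tfrac12\left(\tfrac34\right)^k\in\left[2^{11}\lambda/\Delta,\;2^{12}\lambda/\Delta\right].$$
The gadgets have four *core* vertices $a,b,c,d$ and are built as follows.

- The edge $(a,b)$ has probability $1-\Delta$.
- Each of $c$ and $d$ has $k$ *ordinary* leaves.
- Each core vertex has one further neighbor, its *mask*, with seed probability $1-\Delta$. All other seed probabilities are $1/2$.
- The port $z$ is a new vertex attached to the mask of $a$.
- There are two *weak* edges of probability $\Delta$. They are $(a,c),(b,d)$ in $H_0$, and $(a,d),(b,c)$ in $H_1$.

Call $c$ or $d$ *self-infected* if it is a seed or has an active edge to a seeded ordinary leaf. Each fails to be self-infected with probability $\theta$.

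*Lifts.* In $T_\sigma$, each of $c,d$ is uninfected with probability at least $\theta/4$, and each mask with probability at least $\Delta/4$. Every other vertex is uninfected with probability at least $2^{-6}$. For $a$ and $b$, this follows by requiring both to be unseeded and the four edges leaving $\{a,b\}$ to be inactive.

Lemma 2(i) and Harris's inequality give $L(v\mid u)\ge p_{(u,v)}\Pr(u\notin A)\Pr(v\notin A)$. So every edge meeting $c$, $d$ or a mask has lift at least $2^{-8}\Delta\theta$, and every other edge has lift at least $2^{-13}$. Since $\Delta\theta\le1/4$, we get $L_{\min}\ge2^{-11}\Delta\theta\ge\lambda$.

*Records.* Condition on all coins of the gadget except those of the two weak edges and the four core–mask edges. Let $Q_0,Q_1$ be the conditional laws of the record in $H_0,H_1$.

If $(a,b)$ is active, then $Q_0=Q_1$, as we see by matching the weak edges according to their endpoints in $\{c,d\}$. If both $c$ and $d$ are self-infected, then again $Q_0=Q_1$, by matching them according to their endpoints in $\{a,b\}$. The remaining event has probability at most $2\Delta\theta$.

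On that event, let $Q$ be the conditional law of the record with both weak edges deleted. Then $\mathrm{TV}(Q_j,Q)\le2\Delta$ for $j=0,1$. There are two possibilities.

- *Some mask is unseeded.* This has conditional probability at most $4\Delta$, and we use the bound $h^2(Q_j,Q)\le4\Delta$.
- *All masks are seeded.* Then $A(S\cup\{z\})=A(S)\cup\{z\}$, and the record is determined by the four core statuses, in the same way for all three laws. Under $Q$ these statuses are independent, and each is either a fair coin or surely $1$. Those that are surely $1$ under $Q$ are also surely $1$ under $Q_j$. So $Q_j$ is supported on atoms of $Q$, each of mass at least $1/16$. Therefore
$$h^2(Q_j,Q)\le16\sum(Q_j-Q)^2\le16(4\Delta)^2=256\Delta^2.$$

Finally, $h^2(Q_0,Q_1)\le4\max_jh^2(Q_j,Q)$. By joint convexity, the unconditional records satisfy
$$h^2\le2\Delta\theta\cdot4\,(16\Delta^2+256\Delta^2)=2176\,\Delta^3\theta\le2^{24}\Delta^2\lambda.$$
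□

## 4. A Generalized Algorithm for Networks with Cycles

Algorithm 1 always returns a tree, but its analysis involves only three vertices at a time. We can therefore replace the spanning tree step by a test on triples. The resulting algorithm takes $\Delta$ and a lower bound $\lambda\in(0,1]$ on $L_{\min}$, and runs in time $O(Mn^2+n^3)$. It does not need to know the number of edges.

**Algorithm 2.** Triangle pruning.

1. Input: $A_1,\dots,A_M$, the vertex set $V$, and $\Delta,\lambda$.
2. Compute $\hat I(u;v)$ for every pair, and set $\tau=\Delta^2\lambda/200$.
3. Return all pairs $(u,v)$ such that $\hat I(u;v)>\min\{\hat I(u;w),\hat I(v;w)\}+\tau$ for every $w\notin\{u,v\}$.

### 4.1. Robustness to Long Cycles

Long cycles have little effect even when the contagion is supercritical, because a large active component is very likely to contain a nearby seed. Set
$$\gamma=10^{-5}\Delta^{10}\lambda^4,\qquad r=\left\lceil\Delta^{-1}\log(1/\gamma)\right\rceil.$$
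For $U\subseteq V$, let $F_U$ be the subnetwork induced by the vertices within distance $r$ of $U$. Let $P'_U$ be the law of the statuses of $U$ when the contagion runs on $F_U$ alone.

**Lemma 7.** *Suppose that $G$ has girth greater than $12r+5$, that $L_{\min}\ge\lambda$, and that $|U|\le3$. Then:*

*(i) $F_U$ is a forest;*

*(ii) every edge with both endpoints in $U$ has lift at least $\lambda/2$ in $F_U$;*

*(iii) $\mathrm{KL}(R\|P'_U)\le\mathrm{KL}(R\|P_U)+10^{-4}\Delta^2\lambda$ for every law $R$.*

*Proof.* The network $F_U$ is covered by at most three balls of radius $r$, and a shortest path in $F_U$ contains at most $2r+1$ vertices of each. So its components have diameter at most $6r+2$. A component with a cycle would then have a cycle of length at most $12r+5$. This proves (i).

Run the contagion on $G$ and on $F_U$ with the same coins. Infection in $F_U$ implies infection in $G$. Suppose that $v\in U$ is infected only in $G$. Then a shortest active path from $v$ to a seed has more than $r$ edges. So the set of vertices within active distance $r$ of $v$ has more than $r$ elements and contains no seed. This set is determined by the edge coins, so the event has probability at most $(1-\Delta)^r\le\gamma$.

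The same bound holds conditionally on any given vertex being a seed. Hence a lift within $U$ decreases by at most $\gamma\le\lambda/2$, which proves (ii). We also obtain $\mathrm{TV}(P_U,P'_U)\le3\gamma$.

For (iii) we bound the atoms of $P'_U$ from below. In $G$, a vertex $v$ with a neighbor $u$ has $\Pr(v\notin A)\ge L(v\mid u)\ge\lambda$, and an isolated vertex has $\Pr(v\notin A)\ge\Delta$. So each vertex of $U$ is uninfected in $F_U$ with probability at least $\Delta\lambda$.

Choose at most two edges of the forest $F_U$ whose deletion disconnects the vertices of $U$ from one another. Let $\mathcal E$ be the event that these edges are inactive and that no seed outside $U$ has an active path to $U$ in $F_U$. By Harris's inequality, $\Pr(\mathcal E)\ge\Delta^2(\Delta\lambda)^3$. The event $\mathcal E$ is independent of the seed coins of $U$, and on it a vertex of $U$ is infected exactly when it is a seed. So every outcome has $P'_U$-probability at least $\Delta^8\lambda^3$.

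It follows that, pointwise,
$$\log\frac{P_U}{P'_U}\le\frac{3\gamma}{\Delta^8\lambda^3}\le10^{-4}\Delta^2\lambda.$$
Averaging under $R$ gives (iii). □

**Theorem 3.** *Let $G$ be any network with $L_{\min}\ge\lambda$ whose girth exceeds $12r+5=O\big(\Delta^{-1}\log(1/(\Delta\lambda))\big)$. Given*
$$M\ge\frac{8\cdot10^4\,\log(3n^3/\delta)}{\Delta^2\lambda}$$
*samples with hidden seeds, Algorithm 2 returns $E$ with probability at least $1-\delta$.*

*Proof.* Put $\epsilon=2\cdot10^{-4}\Delta^2\lambda$, and note that $8\epsilon<\tau$. By Lemmas 5 and 7, with probability at least $1-\delta$ we have $\mathrm{KL}(\hat P_U\|P'_U)\le\epsilon$ for all $|U|\le3$. We may then apply Lemma 4 with $P=P'_U$, using Lemmas 1 and 3 in the forest $F_U$.

Suppose first that $(u,v)\in E$. Take any other vertex $w$, and let $U=\{u,v,w\}$. In $F_U$, one endpoint of the edge separates $w$ from the other, say $u$ separates $w$ from $v$. Using Lemma 7(ii),
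$$\hat I(u;v)-\hat I(w;v)\ge\Delta^2\lambda/96-8\epsilon>\tau.$$
So $(u,v)$ is returned.

Suppose next that the distance between $u$ and $v$ is at least $2$ and at most $2r+1$. Let $w$ be an interior vertex of a shortest path between them, and let $U=\{u,v,w\}$. The path lies in $F_U$, so $w$ separates $u$ from $v$ there. Applying Lemma 4 to $(u,w,v)$ and to $(v,w,u)$ gives
$$\hat I(u;v)\le\min\{\hat I(u;w),\hat I(v;w)\}+8\epsilon.$$
So $(u,v)$ is rejected.

Finally, suppose that the distance exceeds $2r+1$, or is infinite. Then $u$ and $v$ lie in different components of $F_{\{u,v\}}$, so $P'_{\{u,v\}}$ is a product law. Hence $\hat I(u;v)\le\epsilon<\tau$, and $(u,v)$ is rejected. □

### 4.2. Limitations

We close by showing that girth of order $1/\Delta$ is not enough. At that girth, even a quadratic dependence on $1/L_{\min}$ is impossible.

**Theorem 4.** *Let $\Delta\le1/8$, and let $\lambda=(3/4)^k$ for an integer $k\ge4$. There are two networks of girth at least $1/(4\Delta)$, both with $L_{\min}\ge\lambda$, such that recovering each with probability $3/4$ requires $M\ge\lambda^{-4}/2$, even with observed seeds.*

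*Proof.* Let $\ell=\lfloor1/(4\Delta)\rfloor\ge2$. Join vertices $a$ and $b$ by $k$ internally disjoint paths of $\ell$ edges each. Attach a leaf $c$ to $a$ in the first network, and to $b$ in the second. Give every edge probability $1-\Delta$ and every vertex seed probability $\Delta$. The girth is $2\ell\ge1/(4\Delta)$, and there are $n=k(\ell-1)+3\le k\ell-1$ vertices.

For an edge $(u,v)$, the lift equals $\Pr\big(v\in A(S\cup\{u\})\setminus A(S)\big)$. This is at least the probability that $S=\emptyset$ and the edge is active. Hence
$$L_{\min}\ge(1-\Delta)^{n+1}\ge(1-\ell\Delta)^k\ge\lambda.$$

With common coins, the two networks produce the same observation whenever one of the $k$ paths is entirely active. Their observation laws are therefore within total variation $(\ell\Delta)^k\le4^{-k}$. Success on both requires $M\cdot4^{-k}\ge1/2$, and $4^k\ge\lambda^{-4}$. □

We leave open whether the full logarithmic factor in the girth condition of Theorem 3 is necessary.
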